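# Deterministic Smoothing Beyond Concave Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine and Feizi (2022) make any base classifier Lipschitz by averaging it exactly over a small set of noisy inputs. Their metric must be a sum of concave functions of the coordinate differences, which excludes $\ell_p$ for $p>1$. We remove this restriction. Every smoothing noise that acts independently on $d$ quantized coordinates can be replaced by an exact average over $O(d)$ points, for fixed accuracy and quantization. The points are found in polynomial time, and the robustness certificate of the noise is preserved up to an arbitrarily small error. This covers $\ell_p$ for all $0<p\le 2$, as well as the Gaussian certificate. The construction uses a seed that is fixed once, and all but an $e^{-d}$ fraction of seeds work for all classifiers and inputs simultaneously. A second construction needs no seed. For $\ell_2$ it loses a factor $d^{\varepsilon}$ in polynomial time, or a factor $1+\varepsilon$ in time $\exp(O_\varepsilon(\log^{3/2}d))$. As a by-product, we obtain replicable mean estimation with optimal sample complexity in polynomial time.

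## 1 Introduction

Neural classifiers can be made to change their predictions by very small changes to the input (Szegedy et al., 2014). A certified defense returns, with each prediction, a radius within which this cannot happen. Randomized smoothing (Cohen et al., 2019) obtains such a radius for an arbitrary base classifier by averaging it over noise. That average can only be estimated, so every certificate carries its own probability of error.

Levine and Feizi (2021, 2022) showed that, for some threat models, the average can be taken over few enough points to be computed exactly. They cut each coordinate into bins, and bound the probability that two inputs fall into different boxes by a union bound. Since a union bound needs no independence, the coordinates can be coupled so that few outcomes remain. The same union bound limits the method to sums of concave functions. They leave open the case $p>1$, and $\ell_2$ in particular.

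An $\ell_2$ certificate depends on cancellation between independent coordinates. In this work, we show how to keep that cancellation while discarding all but polynomially many outcomes of the noise. We merge coordinates along a binary tree and thin out the list of outcomes after each merge, using a rule that barely changes likelihood ratios. This gives two results.

- **Theorem 2** derandomizes every coordinatewise noise in polynomial time, given a fixed seed. It preserves the total variation certificate and the full Neyman–Pearson certificate, up to small errors.
- **Theorem 3** is explicit and has no failure probability. It preserves the certificate based on Hellinger distance up to a factor $d^{O(1/W^2)}$, using $d^{O(W)}$ evaluations, for any $W\ge10$.

Neither result dominates the other. We do not know how to verify a seed efficiently, and we do not obtain a construction that is at once explicit, polynomial and within a constant factor. Our results are asymptotic, and we report no experiments.

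In Appendix C, we apply the same construction to rounding. This answers the question of Hopkins et al. (2024) of whether sample-optimal replicable mean estimation is possible in polynomial time.

## 2 Related Works

Voráček and Hein (2023) strengthened $\ell_1$ smoothing certificates using box constraints. Deterministic $\ell_2$ certificates are available for restricted models, such as smoothed ensembles of decision stumps (Horváth et al., 2022) and Lipschitz-constrained networks (Hu et al., 2023; see the survey of Brau et al., 2026). For arbitrary base classifiers, we know of no earlier polynomial-time method with an exact average and an $\ell_2$ guarantee of Gaussian strength.

Kindler et al. (2008), building on Raz (2008), gave a rounding scheme with nearly optimal stability in $\ell_2$. We take the squared-sine window from them. Their scheme uses correlated rejection sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) and takes exponential time. Noise with few likely outcomes has also been studied in differential privacy (Canonne et al., 2025; Ghentiyala et al., 2026). The latter work treats general norms at the noise scale of pure privacy, and is efficient for $\ell_\infty$.

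Several of our tools are borrowed. Weighted samples are merged along a tree by Lindsten et al. (2017), and candidate lists are pruned by shared hash functions by Ahle and Knudsen (2020). Fixing shared randomness by a union bound over inputs follows Newman (1991). Using an expander at each level of a tree follows Impagliazzo et al. (1994). The new ingredients are the thinning rule, its analysis, and the gluing step in Section 5.

## 3 Notation and Preliminaries

Let $d\ge2$ and $X=\{0,1/q,\dots,1\}^d$. For inputs $x,y$, let $\delta_i=|x_i-y_i|$. For distributions $P,Q$ on a finite set, write $Pf=\sum_cP(c)f(c)$ and
$$\mathrm{TV}(P,Q)=\tfrac12\|P-Q\|_1,\qquad H(P,Q)=\|\sqrt P-\sqrt Q\|_2 .$$
We use the standard facts that $|Pf-Qf|\le \mathrm{TV}\le H$ for $f$ with values in $[0,1]$, and that both $\mathrm{TV}$ and $H^2$ are subadditive over products.

Running times count operations on real numbers, including elementary functions and evaluations of the one-dimensional noise probabilities. A seed is a list of independent uniform numbers in $[0,1)$.

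**Definition 1.** A *product noise* assigns to each input $x$ a distribution $\mu_x=\bigotimes_i\mu_{i,x_i}$ on $\Omega=\prod_i\Omega_i$, where $|\Omega_i|\le k$. Elements of $\Omega$ are *words*. A *scheme with budget $B$* assigns to each $x$ a distribution $\nu_x$ on at most $B$ words, all in the support of $\mu_x$. A *base classifier* is any $f:\Omega\to[0,1]$.

The smoothed score $\nu_xf$ can be computed exactly with $B$ evaluations of $f$. If all class scores are $\lambda$-Lipschitz and the top score leads by $\Delta$, the prediction is constant at distances below $\Delta/(2\lambda)$.

Levine and Feizi draw a width $\Lambda_i\sim\mathcal D_i$ from $\{1/q,\dots,1\}\cup\{\infty\}$. They place dividers at spacing $\Lambda_i$, with an offset uniform among the midpoints of the input grid, and reveal the bin containing $x_i$. The value $\infty$ reveals nothing. Their main result, in quantized form, is the following.

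**Theorem 1 (Levine and Feizi, 2022).** *However the coordinates are coupled, smoothing with these bins makes every base classifier 1-Lipschitz with respect to*
$$\rho_1(x,y)=\sum_i\mathbb E\min(\delta_i/\Lambda_i,1).$$
*For increasing concave $g_i:[0,1]\to[0,1]$ with $g_i(0)=0$, the $\mathcal D_i$ can be chosen so that $\rho_1(x,y)=\sum_ig_i(\delta_i)$.*

They obtain a small budget by rounding the probabilities and coupling the coordinates cyclically.

## 4 Proposed Method

Suppose we hold short weighted lists of words for two blocks of coordinates. Their product is too long, so we must subsample it, and nearby inputs must keep nearly the same words. The obvious rule keeps a word when its hash value lies below a multiple of its weight. This turns every likelihood ratio into $0$, $1$ or $\infty$, after which distances add across blocks as in a union bound.

We instead let a word fade in and out over a long range of its logarithmic weight. For $W\ge2$, define
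$$h_W(\xi)=\sqrt{2/W}\,\sin(\pi\xi/W)\,\mathbf 1_{[0,W]}(\xi),\qquad \varphi_W(t)=\frac{h_W(-\ln t)^2}{t}.$$
Then $\varphi_W$ is a continuously differentiable probability density, supported on $[e^{-W},1]$ and bounded by $e^W$. Its shape is suggested by the near-extremal functions of Hardy's inequality. We have
$$\int h_W^2=1,\qquad \int h_Wh_W'=0,\qquad \int (h_W')^2=\pi^2/W^2.\tag{1}$$

Add dummy coordinates so that $d=2^L$. Given $\varepsilon,\gamma\in(0,1/2]$, set
$$W_0=40/\varepsilon,\quad W=W_0\sqrt L,\quad N=2de^{2W},\quad \eta=e^W/N,\quad \kappa=1/\lceil20/\gamma\rceil .$$
Split every symbol into $\lceil1/\eta\rceil$ equally likely copies, so that no symbol has probability above $\eta$. Copy indices are dropped from the output. There are two versions of the method: the *unweighted* version uses $\psi=\mathbf 1_{[0,1]}$, and the *weighted* version uses $\psi=\varphi_{W_0}$.

**Definition 2 (Tree smoothing).** Put the coordinates at the leaves of a complete binary tree, and add one node $*$ above the root. Each non-leaf node $v$ has a hash function
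$$U_v(c)=\sum_{i\text{ below }v}r_{v,i,c_i}\pmod 1,$$
where the numbers $r_{v,i,c_i}$ come from the seed. A *trial* at $x$ assigns weights to partial words. At leaf $i$, let $w_i(c)=\mu_{i,x_i}(c_i)$. At a node $v$ with children $v_0,v_1$, and at $*$, let
$$w_v(c)=\frac1N\,\varphi_W\!\left(\frac{U_v(c)}{N\,w_{v_0}(c)\,w_{v_1}(c)}\right),\qquad w_*(c)=\frac1\kappa\,\psi\!\left(\frac{U_*(c)}{\kappa\, w_{\rm root}(c)}\right).\tag{2}$$
A weight is zero if its denominator is zero. Each node lists its partial words of positive weight, by examining all pairs from its children's lists.

The trial outputs the vector $\omega_x=w_*$, unless an internal node lists more than $dN/\kappa^2$ words or $*$ lists more than one. In those cases it stops and outputs $\omega_x=0$.

The distribution $\nu_x$ is the normalized sum of the outputs of $T$ trials, which use disjoint parts of the seed. If the sum is zero, use any word in the support of $\mu_x$.

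The same seed is used for every $x$, so $x\mapsto\nu_x$ is a fixed function. We can now state the main theorem.

**Theorem 2.** *Let $\mu$ be any product noise on $X$, and let $n=d\ln(q+1)+\ln(1/\gamma)$. For a suitable $T$, tree smoothing has running time and seed length*
$$\mathrm{poly}(d,k,\log (q+1),1/\gamma)\cdot\exp\!\big(O(\sqrt{\log d}/\varepsilon)\big).$$
*Each of the following holds with probability at least $1-e^{-d}$ over the seed.*

*(a) The unweighted version has budget $O(n/\gamma^2)$, and for all $f,x,y$,*
$$|\nu_xf-\nu_yf|\le(1+\varepsilon)\,\mathrm{TV}(\mu_x,\mu_y)+\gamma .$$

*(b) The weighted version has budget $e^{O(1/\varepsilon)}n/\gamma^2$. For all $f,x,y$, there is a base classifier $\tilde f$ such that*
$$\max\big(|\nu_xf-\mu_x\tilde f|,\ |\nu_yf-\mu_y\tilde f|\big)\le\varepsilon\,\mathrm{TV}(\mu_x,\mu_y)+\gamma .$$

*(c) In either version, if $f$ is fixed before the seed is drawn, then $|\nu_xf-\mu_xf|\le\gamma$ for all $x$.*

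Part (a) replaces the union bound of Theorem 1 with the true distance between the product distributions, and allows any noise. For the bins of Theorem 1 that distance is $1-\prod_i(1-g_i(\delta_i))\le\sum_ig_i(\delta_i)$, so we recover its bound up to the errors $\varepsilon$ and $\gamma$. Part (b) transfers any relation between $\mu_xf$ and $\mu_yf$ that holds for all base classifiers. Both parts allow $f$ to be trained using the seed. Part (c) shows that a classifier trained on the original noise keeps its scores. The running time remains polynomial for $\varepsilon$ of order $1/\sqrt{\log d}$.

To obtain new metrics, we use *soft bins*. Draw $\Lambda_i\sim\mathcal D_i$ as before. If it is finite, choose $z_i\in(\Lambda_i/2)\mathbb Z$ with $|x_i-z_i|<\Lambda_i/2$, with probability $\cos^2(\pi(x_i-z_i)/\Lambda_i)$. These probabilities sum to one. Reveal $(\Lambda_i,z_i)$. As in Theorem 1, the classifier learns an interval of length $\Lambda_i$ that contains $x_i$. Assume that no $\mathcal D_i$ is concentrated at $\infty$, and define
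$$\rho_2(x,y)=\Big(\sum_i\mathbb E\big[\min(\delta_i/\Lambda_i,1)^2\big]\Big)^{1/2}.$$

**Corollary 1.**

*(a) Let $\rho$ be $\rho_1$ or $\rho_2$. With soft bins and $\gamma=\varepsilon\min_{x\ne y}\rho(x,y)$, the scheme of Theorem 2(a) makes every base classifier $(1+2\varepsilon)\pi$-Lipschitz with respect to $\rho$.*

*(b) For nonzero $g_i$ as in Theorem 1, the $\mathcal D_i$ can be chosen so that $\rho_2(x,y)^2=\sum_ig_i(\delta_i^2)$.*

*(c) In particular, for every $p\in(0,2]$ and $\alpha\ge1$, a budget of $O(n\alpha^2q^p/\varepsilon^2)$ gives*
$$|\nu_xf-\nu_yf|\le\frac{(1+2\varepsilon)\pi}{\alpha}\,\|x-y\|_p^{p/2}.$$

Thus the attacker's cost in each coordinate need only be concave in $\delta_i^2$, where Theorem 1 needs concavity in $\delta_i$.

## 5 Derandomization Without a Seed

A bad seed in Theorem 2 is very unlikely, but it is possible. We now give a construction whose certificate holds unconditionally. It does not require quantized inputs.

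**Theorem 3.** *There is an absolute constant $C$ with the following property. For every product noise and every $W\ge10$, there is an explicit scheme with budget $k^4d^{CW}$, computable deterministically in time polynomial in that bound, such that for all $f,x,y$,*
$$|\nu_xf-\nu_yf|\le d^{\,C/W^2}\Big(\sum_iH(\mu_{i,x_i},\mu_{i,y_i})^2\Big)^{1/2}.$$
*The $i$-th marginal of $\nu_x$ is within total variation $Ce^{-W/2}\log d$ of $\mu_{i,x_i}$.*

Taking $W$ of order $1/\sqrt\varepsilon$ gives a loss of $d^\varepsilon$ with a polynomial budget. Taking $W$ of order $\sqrt{\log d/\varepsilon}$ gives a loss of $1+\varepsilon$, and the error in the marginals then tends to zero. For soft bins, the right side is at most $\pi d^{C/W^2}\rho_2(x,y)$.

The idea is to keep a table of lists at each node, and to enumerate all hash functions instead of sampling one. Hashing a word's position in its list, rather than the word, costs only $O(W)$ bits per level. The lists are then so short that their total weights fluctuate. We handle this with a gluing operation that does not increase distances, followed by an expander step that rebalances the lists. Appendix A.3 gives the construction.

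## 6 Results

We first compare $\ell_2$ guarantees when every evaluation reveals, for each coordinate, an interval of a fixed length $\Lambda$ containing it.

The baseline is Theorem 1, which gives the bound $\min(1,\|x-y\|_1/\Lambda)$. On $X$ we have both $\|x-y\|_1\le\sqrt d\,\|x-y\|_2$ and $\|x-y\|_1\le q\|x-y\|_2^2$. These give the first row below.

| Method | $\ell_2$ Lipschitz constant | Budget | Valid |
|---|---|---|---|
| Theorem 1 | $\sqrt{\min(d,q\Lambda)}/\Lambda$ | $q\Lambda$ | always |
| Theorem 3 | $\pi d^{\varepsilon}/\Lambda$ | $\Lambda^{-4}d^{O(1/\sqrt\varepsilon)}$ | always |
| Theorem 3 | $(1+\varepsilon)\pi/\Lambda$ | $\Lambda^{-4}\exp(O(\log^{3/2}d/\sqrt\varepsilon))$ | always |
| Theorem 2 | $(1+2\varepsilon)\pi/\Lambda$ | $O(nq^2\Lambda^2/\varepsilon^2)$ | for all but an $e^{-d}$ fraction of seeds |

The second row improves on the first when $\min(d,q\Lambda)>\pi^2d^{2\varepsilon}$. The last two rows remove the dependence on $d$ and $q$ from the Lipschitz constant altogether.

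The next proposition shows that a better analysis or coupling of the original bins cannot achieve this. It also shows that, on continuous inputs, a budget polynomial in $d$ is necessary.

**Proposition 1.**

*(a) For every coupling of the bins of Theorem 1 with fixed width $\Lambda\le1$, some smoothed classifier has $\ell_2$ Lipschitz constant at least $\sqrt{\min(d,q\Lambda)}/(4\Lambda)$.*

*(b) Consider a scheme on $[0,1]^d$ with budget $B$, whose words are points within $\ell_\infty$ distance $\Lambda/2$ of the input. If every smoothed classifier is $\lambda$-Lipschitz in $\ell_2$, then $\lambda\ge(1-\Lambda)\sqrt{d/B}/\Lambda$.*

Finally, let $\mu_x$ be the law of $x+\mathcal N(0,\sigma^2I)$, with each coordinate clipped and rounded to any finite grid. Let $\Phi$ be the standard normal distribution function. Every base classifier $\tilde f$ satisfies
$$\mu_y\tilde f\ge\Phi\big(\Phi^{-1}(\mu_x\tilde f)-\|x-y\|_2/\sigma\big)$$
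(Cohen et al., 2019; Salman et al., 2019). Theorem 2(b) with $\gamma=\varepsilon$ therefore gives the following.

**Corollary 2.** *For each fixed $\varepsilon\in(0,1/2]$, there is a scheme with budget $O_\varepsilon(d\log(q+1))$, computable in polynomial time from a fixed seed, such that for all $f,x,y$ with $\nu_xf>2\varepsilon$,*
$$\nu_yf\ge\Phi\Big(\Phi^{-1}(\nu_xf-2\varepsilon)-\frac{\|x-y\|_2}{\sigma}\Big)-2\varepsilon .$$

## 7 Societal Impacts and Limitations

This work gives defenses only, and each protects against its stated threat model alone. Our constants are far too large for deployment. Levine and Feizi asked for deterministic $\ell_2$ certification at ImageNet scale; we remove the mathematical obstacle in their method, but do not provide a practical system. For concave metrics, their construction remains much cheaper than ours. We also work in exact real arithmetic and do not analyze floating-point error.

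## 8 Conclusion

We have shown that exact smoothing with polynomially many evaluations extends from concave metrics to every product noise, including Gaussian noise. The main remaining question is whether the guarantee of Theorem 2 can be achieved in polynomial time without a seed.

## A Proofs

### A.1 Proof of Theorem 2

All weights below $*$ are at most $\eta$, and $N\eta^2\le1$. So for $w=w_{v_0}(c)w_{v_1}(c)$, conditionally on the hash functions below $v$,
$$\mathbb E\,w_v(c)=w,\qquad \Pr[w_v(c)>0]\le Nw.\tag{3}$$
The same holds at $*$, with $w=w_{\rm root}(c)$ and $\kappa$ in place of $N$. For a fixed word, the hash values at different nodes are independent and uniform. At a fixed node, the hash values of two distinct partial words are independent, since each contains a summand missing from the other.

Let *top* denote the root in the unweighted version and $*$ in the weighted version. Fix a word with positive leaf weights $e^{\lambda_i}\le\eta$. By (2), its top weight is a function of $\lambda$ and of its vector $u$ of hash values up to the top. Write this function as
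$$w_{\rm top}=e^{\sum_i\lambda_i}\,G_\lambda(u).$$
The first lemma measures how $G_\lambda$ depends on $\lambda$.

**Lemma 1.** *$G_\lambda$ is a probability density on the unit cube. There are random variables $M_1,\dots,M_d$ with $\|M_i-1\|_{L^2}\le\varepsilon/4$ such that, for all $\lambda,\lambda'\in(-\infty,\ln\eta]^d$,*
$$\|G_\lambda-G_{\lambda'}\|_1\le\Big\|\sum_i(\lambda_i-\lambda_i')(M_i-1)\Big\|_{L^2}.$$

*Proof.* Draw independent $\xi_v$ with density $h_W^2$. Working upward from the leaves, set $u_v=Nw_{v_0}w_{v_1}e^{-\xi_v}$ and compute $w_v$ by (2). If $*$ is the top, treat it in the same way, with one child and with $W_0,\kappa$ in place of $W,N$. The conditional density of $u_v$ is $w_v/(w_{v_0}w_{v_1})$. The product of these densities telescopes to $G_\lambda$. Hence $G_\lambda$ is a density, and under it the law of $(\xi_v)$ does not depend on $\lambda$.

Put $\zeta_v=2h_W'(\xi_v)/h_W(\xi_v)$, and let $M_i=\prod_v(1+\zeta_v)$, with the product over the ancestors of leaf $i$ up to the top. By (1), $\zeta_v$ has mean $0$ and variance $4\pi^2/W^2$. Therefore
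$$\mathbb E(M_i-1)^2\le\exp\!\Big(\frac{4\pi^2L}{W^2}+\frac{4\pi^2}{W_0^2}\Big)-1=e^{\pi^2\varepsilon^2/200}-1\le\frac{\varepsilon^2}{16}.$$

Let $\ell=\lambda-\lambda'$, and move along the segment $\lambda'+t\ell$, $t\in[0,1]$. For fixed $u$ with positive entries, $G$ is a nonnegative $C^1$ function of $t$, so its derivative vanishes wherever $G=0$. Where $G>0$,
$$\ln w_v=\ln(w_{v_0}w_{v_1})+2\ln h_W\big(\ln(Nw_{v_0}w_{v_1}/u_v)\big)-\ln u_v .$$
Differentiating gives $\partial_t\ln w_v=(1+\zeta_v)(\partial_t\ln w_{v_0}+\partial_t\ln w_{v_1})$. By induction up the tree, $\partial_t\ln G=\sum_i\ell_i(M_i-1)$. So for every $t$,
$$\int|\partial_tG|\,du=\mathbb E\Big|\sum_i\ell_i(M_i-1)\Big|.$$
Integrate over $t$ and apply Cauchy–Schwarz. ∎

We next average this bound over words. We use Grothendieck's inequality with constant less than 2 (Krivine, 1979): for a real matrix $A$ and vectors $e_c,m_i$ in the unit ball of a real Hilbert space,
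$$\sum_{c,i}A_{ci}\langle e_c,m_i\rangle\le2\max_{\sigma\in\{\pm1\}^d}\sum_c\Big|\sum_iA_{ci}\sigma_i\Big|.$$

**Lemma 2.** *Let $P,Q$ be product distributions, and put $\ell_i(c)=\ln(P_i(c_i)/Q_i(c_i))$. For Hilbert space vectors with $\|m_i\|\le\beta$,*
$$\sum_c\min(P(c),Q(c))\,\Big\|\sum_i\ell_i(c)m_i\Big\|\le8\beta\,\mathrm{TV}(P,Q),$$
*where the sum is over the common support.*

*Proof.* For a set $S$ of coordinates, let $P_S,Q_S$ be the marginals. The sum $\sum_{i\in S}\ell_i=\ln(P_S/Q_S)$ depends only on the coordinates in $S$. Summing $\min(P,Q)$ over the other coordinates gives at most $\min(P_S,Q_S)$. Since $\min(a,b)|\ln(a/b)|\le|a-b|$,
$$\sum_c\min(P,Q)\Big|\sum_{i\in S}\ell_i\Big|\le\|P_S-Q_S\|_1\le2\,\mathrm{TV}(P,Q).$$
Let $A_{ci}=\min(P(c),Q(c))\ell_i(c)$. Splitting a sign vector into its positive and negative coordinates gives $\sum_c|\sum_iA_{ci}\sigma_i|\le4\,\mathrm{TV}(P,Q)$. Apply Grothendieck's inequality with $e_c$ the unit vector in the direction of $\sum_i\ell_i(c)m_i$. ∎

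For $a,b\in[0,1]$ and nonnegative vectors $P,Q$, define
$$D_{a,b}(P,Q)=\sum_c\big(aP(c)-bQ(c)\big)_+=\max_f\,(aPf-bQf).$$
This is convex, and 1-Lipschitz in each argument for the $\ell_1$ norm. For distributions, $D_{1,1}=\mathrm{TV}$. Splitting symbols into copies leaves it unchanged, and dropping copy indices cannot increase it. Let $\Psi=\sup\psi$.

**Lemma 3.** *A single trial has the following properties.*

1. *$\omega_x$ has at most one nonzero entry, that entry is at most $\Psi/\kappa$, and $\Pr[\omega_x\neq0]\le\kappa$.*
2. *$\mathbb E\,\omega_x\le\mu_x$ entrywise, and $\mathbb E\|\omega_x\|_1\ge1-4\kappa$.*
3. *We have*
$$\mathbb E\,D_{a,b}(\omega_x,\omega_y)\le D_{a,b}(\mu_x,\mu_y)+\varepsilon\,\mathrm{TV}(\mu_x,\mu_y)+4\kappa$$
*for $a=b=1$ in the unweighted version, and for all $a,b\in[0,1]$ in the weighted version.*

*Proof.* By (3) and induction, $\mathbb E\,w_*=\mu_x$. Also, the expected list size is at most $N$ at an internal node and at most $\kappa$ at $*$. This gives item 1 and the first half of item 2.

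Let $Z_v$ be the total weight at $v$, so that $\mathbb EZ_v=1$. Given the hash functions below $v$, it has mean $Z_{v_0}Z_{v_1}$. By pairwise independence, its conditional variance is at most $\eta Z_{v_0}Z_{v_1}$. Hence
$$\mathbb EZ_v^2\le\mathbb EZ_{v_0}^2\,\mathbb EZ_{v_1}^2+\eta\le(1+\eta)\,\mathbb EZ_{v_0}^2\,\mathbb EZ_{v_1}^2 ,$$
and $\mathbb EZ_{\rm root}^2\le(1+\eta)^d\le2$.

By Markov's inequality, some internal list is too long with probability at most $\kappa^2$. This event does not involve $U_*$. The expected weight lost to it is therefore $\mathbb E[Z_{\rm root}\mathbf 1_{\rm too\ long}]\le\sqrt2\,\kappa$. The expected weight lost because $*$ lists two words is at most
$$\sum_{c\ne c'}\mathbb E\big[w_*(c)\mathbf 1_{w_*(c')>0}\big]\le\kappa\,\mathbb EZ_{\rm root}^2\le2\kappa .$$
So $\mathbb E\|w_*-\omega_x\|_1\le4\kappa$, which completes item 2.

For item 3, superscripts denote the input. Since $\omega_x\le w_*^x$, the last estimate applied at $y$ gives
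$$\mathbb ED_{a,b}(\omega_x,\omega_y)\le\mathbb ED_{a,b}(w_*^x,w_*^y)+4\kappa.$$
In the unweighted version, integrating over $U_*(c)$ gives $\mathbb ED_{1,1}(w^x_*,w^y_*)=\mathbb ED_{1,1}(w^x_{\rm root},w^y_{\rm root})$. In both versions, then, it suffices to bound $\mathbb ED_{a,b}(w^x_{\rm top},w^y_{\rm top})$.

A word outside the common support of $\mu_x$ and $\mu_y$ contributes exactly $(a\mu_x(c)-b\mu_y(c))_+$. For a word $c$ in the common support, let $G^x,G^y$ be its two densities from Lemma 1. If $\mu_y(c)\le\mu_x(c)$, write
$$a\mu_x(c)G^x-b\mu_y(c)G^y=\big(a\mu_x(c)-b\mu_y(c)\big)G^x+b\mu_y(c)\,(G^x-G^y).$$
Otherwise, use $G^y$ in the first term and $a\mu_x(c)$ as the coefficient of the second. Integrating the positive part shows that $c$ contributes at most
$$\big(a\mu_x(c)-b\mu_y(c)\big)_++\tfrac12\min(\mu_x(c),\mu_y(c))\,\|G^x-G^y\|_1 .$$
By Lemma 1, and Lemma 2 with $m_i=M_i-1$ and $\beta=\varepsilon/4$, the last terms sum to at most $\varepsilon\,\mathrm{TV}(\mu_x,\mu_y)$. ∎

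We now fix the seed. By Bernstein's inequality, if $Y\in[0,\Psi/\kappa]$ and $\mathbb EY\le1$, then the average of $T$ independent copies is within $\kappa$ of $\mathbb EY$, except with probability $2\exp(-T\kappa^3/(3\Psi))$. Apply this to
$$\|\omega_x\|_1,\qquad \kappa^{-1}\mathbf 1_{\omega_x\ne0},\qquad D_{a,b}(\omega_x,\omega_y),$$
for all $x,y\in X$ and all multiples $a,b$ of $\kappa$ in $[0,1]$. There are $e^{O(n)}$ such variables. So $T=O(\Psi n/\kappa^3)$ makes all the estimates hold with probability at least $1-e^{-d}$. Assume that they hold.

At each $x$, at most $2\kappa T=O(\Psi n/\gamma^2)$ trials have nonzero output. Since $\Psi=1$ in one version and $\Psi\le e^{40/\varepsilon}$ in the other, this gives both budgets. Each node of each trial examines at most $\max(k\lceil1/\eta\rceil,dN/\kappa^2)^2$ pairs, and each trial uses at most $d^2k\lceil1/\eta\rceil$ seed entries. This gives the running time and seed length.

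Let $S_x$ be the average of the $T$ outputs. Its mass is within $5\kappa$ of 1, so $\|\nu_x-S_x\|_1\le5\kappa$. By convexity and Lemma 3,
$$D_{a,b}(S_x,S_y)\le D_{a,b}(\mu_x,\mu_y)+\varepsilon\,\mathrm{TV}(\mu_x,\mu_y)+5\kappa$$
for the grid values of $a,b$ covered by that lemma. Normalizing costs $10\kappa$, and rounding general $a,b$ to the grid costs $2\kappa$. Since $17\kappa\le\gamma$,
$$D_{a,b}(\nu_x,\nu_y)\le D_{a,b}(\mu_x,\mu_y)+\tau,\qquad \tau:=\varepsilon\,\mathrm{TV}(\mu_x,\mu_y)+\gamma.\tag{4}$$

**Part (a).** This is (4) with $a=b=1$.

**Part (b).** Let $\mathcal Z$ be the compact convex set of all pairs $(\mu_x\tilde f,\mu_y\tilde f)$. We must show that $(\nu_xf,\nu_yf)\in\mathcal Z+[-\tau,\tau]^2$. By separation, it suffices to check that
$$s\,\nu_xf+t\,\nu_yf\le\max_{(z_1,z_2)\in\mathcal Z}(sz_1+tz_2)+\tau\qquad\text{whenever }|s|+|t|=1 .$$
If $s,t$ have the same sign, this holds because $\mathcal Z$ contains $(0,0)$ and $(1,1)$. Otherwise it follows from (4), exchanging $x$ and $y$ if necessary.

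**Part (c).** Add the variables $\omega_xf$, for $x\in X$, to the union bound. Lemma 3 gives $|\mathbb E\,\omega_xf-\mu_xf|\le4\kappa$. Hence $|\nu_xf-\mu_xf|\le10\kappa\le\gamma$. ∎

### A.2 Proof of Corollary 1

Fix a finite $\Lambda_i$. Between consecutive points of $(\Lambda_i/2)\mathbb Z$, the square roots of the two probabilities are the cosine and sine of an angle that moves at speed $\pi/\Lambda_i$. The full vector of square roots is continuous in $x_i$. So the conditional Hellinger distance is at most $\min(\pi\delta_i/\Lambda_i,\sqrt2)\le\pi\min(\delta_i/\Lambda_i,1)$, and the same bound holds for total variation. Averaging over $\Lambda_i$ and summing over $i$ gives
$$\sum_i\mathrm{TV}(\mu_{i,x_i},\mu_{i,y_i})\le\pi\rho_1,\qquad \sum_iH(\mu_{i,x_i},\mu_{i,y_i})^2\le\pi^2\rho_2^2.\tag{5}$$
Thus $\mathrm{TV}(\mu_x,\mu_y)\le\pi\rho$. Part (a) follows because $\gamma\le\varepsilon\rho(x,y)$ for $x\ne y$.

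For (b), let $t_j=(j/q)^2$. Let $s_j$ be the slope of the chord of $g_i$ over $[t_{j-1},t_j]$, and put $s_{q+1}=0$. Set
$$\Pr[\Lambda_i=j/q]=t_j(s_j-s_{j+1})\ge0 .$$
The function $\sum_j(s_j-s_{j+1})\min(t,t_j)$ vanishes at $0$ and has slope $s_j$ on $[t_{j-1},t_j]$. It therefore equals $g_i$ at every $t_j$. Taking $t=1$ shows that these probabilities sum to $g_i(1)\le1$, and we put the rest at $\infty$. Taking $t=\delta_i^2$ gives $\mathbb E[\min(\delta_i/\Lambda_i,1)^2]=g_i(\delta_i^2)$.

For (c), take $g_i(t)=t^{p/2}/\alpha^2$. Then $\rho_2=\|x-y\|_p^{p/2}/\alpha$, whose least positive value is $q^{-p/2}/\alpha$. ∎

### A.3 Proof of Theorem 3

Again let $d=2^L$. In this section, put $\theta=e^{-W}$ and $N=\lceil e^{2W}\rceil$, and let $K$ be the least power of two that is at least $4N/\theta$.

A *table* is an array in which each cell holds a partial word and a nonnegative amplitude. We regard it as a Euclidean vector indexed by (row, column, word). Thus two cells with amplitudes $b,b'$ have squared distance $(b-b')^2$ if their words agree, and $b^2+b'^2$ otherwise. *Mass* means squared amplitude. A table of norm one defines a distribution on words. If it has $M$ rows with masses $m_z$, its *imbalance* is
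$$\chi=M\sum_zm_z^2=1+M\sum_z(m_z-1/M)^2 .$$

For unit vectors $a,a'$ and $r,r'\ge0$,
$$\|ra-r'a'\|^2=(r-r')^2+rr'\|a-a'\|^2.\tag{6}$$
In particular, normalizing tables of mass at least $m$ multiplies squared distances by at most $1/m$.

**Lemma 4 (Thinning).** *Let $Q$ be the least power of two that is at least $\max(K,JN)$. There is an explicit map from unit $M\times J$ tables to unit $MQ^4\times K$ tables that introduces no new words, and that*

1. *multiplies squared distances by at most $1+O(1/W^2)$;*
2. *multiplies the imbalance by at most $(1+\theta)/(1-\theta)^2$;*
3. *changes the word distribution by at most $\theta$ in total variation.*

*Proof.* For $0<w\le1/N$ and $s\in\{0,\dots,Q-1\}$, let
$$F(w,s)=Q\int_{s/Q}^{(s+1)/Q}\frac1N\,\varphi_W\Big(\frac u{Nw}\Big)\,du ,$$
and let $F(0,s)=0$. The integral has an elementary closed form. For uniform $s$,
$$\mathbb EF=w,\qquad F\le\theta,\qquad\Pr[F>0]\le Nw+1/Q.\tag{7}$$

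With $b=\sqrt w$, the square root of the integrand is $b\,h_W(\xi)/\sqrt u$, where $\xi=\ln(Nb^2/u)$. For each $u>0$ this is Lipschitz in $b$, with derivative $(h_W+2h_W')(\xi)/\sqrt u$. By (1), that derivative has squared $L^2(du)$ norm $1+4\pi^2/W^2$. Minkowski's integral inequality, followed by the reverse triangle inequality on each of the $Q$ intervals, gives
$$\mathbb E\Big(\sqrt{F(w,s)}-\sqrt{F(w',s)}\Big)^2\le\Big(1+\frac{4\pi^2}{W^2}\Big)\big(\sqrt w-\sqrt{w'}\big)^2.\tag{8}$$

*Step 1: hashing.* Consider a row of norm one. Split each cell into $N$ cells of equal mass, which is an isometry. The cells $j$ now have masses $w_j\le1/N$. Identify them with distinct elements of the field $\mathbb F_Q$, and identify that field with $\{0,\dots,Q-1\}$. For $\alpha\in\mathbb F_Q^4$, let $s(j)=\alpha_1j+\alpha_2$, and let $t(j)$ be the first $\log_2K$ bits of $\alpha_3j+\alpha_4$. For uniform $\alpha$, each of $s$ and $t$ is uniform and pairwise independent, and the two are independent of each other.

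Create one row for each $\alpha$, in which cell $j$ keeps its word and has mass $F(w_j,s(j))/Q^4$. Extend this map to rows of any norm by homogeneity, and apply it to every row.

By (7), this preserves the word distribution. On unit rows, it multiplies squared distances by at most $1+4\pi^2/W^2$: use (8) for cells whose words agree, and (7) for the others. By (6), the same bound holds for all rows. The sum $\sum_jF(w_j,s(j))$ has mean 1 and variance at most $\theta$, so the imbalance grows by a factor of at most $1+\theta$.

*Step 2: shortening the rows.* In each new row, send cell $j$ to column $t(j)$. Each column keeps the word with the largest amplitude, and subtracts from that amplitude the second largest one (zero if there is none).

Compare two tables. Let $b_j,b_j'$ be the amplitudes sent to one column, and let $e_j\ge|b_j-b_j'|$ be the distance between the two versions of cell $j$. The quantities $(b_j-\max_{j'\ne j}b_{j'})_+$ differ between the tables by at most $2\max_je_j$. This bounds the output distance if one output is zero, or if the winning cell and its word are the same. If the same cell $j$ wins with different words, the distance is at most $e_j$. If different cells $j,j'$ win, it is at most
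$$(b_j-b_{j'})+(b'_{j'}-b'_j)\le e_j+e_{j'}.$$
In every case the squared output distance is at most $4\sum_je_j^2$.

Call a cell *live* if it is nonzero in either table. Say that $j$ *collides* if another live cell is sent to its column. A column with at most one live cell preserves distance exactly. Within the rows created from one original row, $e_j$ depends on $\alpha$ only through $s(j)$. By (7) and pairwise independence,
$$\Pr[j\text{ collides}\mid s(j)]\le\frac{2(N+JN/Q)}K\le\theta .$$
So Step 2 multiplies squared distances by at most $1+3\theta$. It only removes mass, and the same estimate shows that it removes at most $\theta$.

*Step 3.* Normalize the table. This multiplies squared distances by at most $(1-\theta)^{-1}$ and $M\sum_z m_z^2$ by at most $(1-\theta)^{-2}$. All three claims follow. ∎

**Lemma 5 (Gluing).** *There is an explicit map from pairs $(a,b)$ of unit $M\times K$ tables, each of imbalance at most $1+5\theta$, to unit $M\times K^2$ tables of imbalance at most 2. The output words are concatenations of input words. The squared distance between two outputs is at most*
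$$\frac{\|a-a'\|^2+\|b-b'\|^2}{1-\sqrt{5\theta}} .$$
*The two marginals of the output are within total variation $\sqrt{5\theta}$ of the word distributions of $a$ and $b$.*

*Proof.* Write the $z$-th rows as $r\hat a$ and $s\hat b$, with $\hat a,\hat b$ nonnegative unit vectors. Let the new row be $\min(r,s)\,\hat a\otimes\hat b$.

For $A,A'\in[0,1]$ we have $1-AA'\le(1-A)+(1-A')$. Applying this to inner products gives
$$\|\hat a\otimes\hat b-\hat a'\otimes\hat b'\|^2\le\|\hat a-\hat a'\|^2+\|\hat b-\hat b'\|^2.$$
By (6), the squared distance between two new rows is therefore at most
$$(r-r')^2+(s-s')^2+rr'\|\hat a-\hat a'\|^2+ss'\|\hat b-\hat b'\|^2 .$$
By (6) again, this is the sum of the two squared input distances.

By Cauchy–Schwarz, the row masses of each input are within total variation $\frac12\sqrt{5\theta}$ of uniform. The new row masses are their pointwise minimum, so they sum to at least $1-\sqrt{5\theta}$. Each marginal is dominated by the corresponding input distribution. Normalizing gives the claims on distances and marginals, and the imbalance is at most $(1+5\theta)/(1-\sqrt{5\theta})^2\le2$. ∎

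**Lemma 6 (Mixing).** *If $M$ is a perfect square, there is an explicit isometry from $M\times J$ tables to $M\times DJ$ tables, with $D=e^{O(W)}$. It preserves the word distribution and multiplies $\chi-1$ by at most $\theta$.*

*Proof.* The Margulis–Gabber–Galil graph on $M$ vertices is explicit and 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2). A power with exponent $O(W)$ has degree $D=e^{O(W)}$ and normalized nontrivial eigenvalues of absolute value at most $\sqrt\theta$.

Send a copy of each row, scaled by $1/\sqrt D$, along each of its edges. Place the $D$ copies arriving at a vertex side by side, in a fixed order. The vector of row masses takes one step of the random walk, so its squared distance from uniform is multiplied by at most $\theta$. ∎

We now build the scheme. At leaf $i$, start with a single row that has one cell for each symbol, with amplitudes $\sqrt{\mu_{i,x_i}}$, and thin it, using $J=k$. At each internal node, glue the two children's tables, mix, and thin. Let $\nu_x$ be the word distribution at the root.

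Nodes of equal height have the same number of rows, and this number is a perfect square. The imbalance is at most 2 after gluing and at most $1+\theta$ after mixing. After thinning it is at most $(1+\theta)^2/(1-\theta)^2\le1+5\theta$. So the lemmas apply at every node.

We have $Q\le ke^{O(W)}$ at the leaves and $Q=e^{O(W)}$ elsewhere. The root table thus has at most $k^4e^{O(W(L+1))}=k^4d^{O(W)}$ cells, and every step takes time polynomial in this bound.

By induction, the squared distance between the root tables at $x$ and $y$ is at most
$$\big(1+O(1/W^2)\big)^{L+1}\sum_iH(\mu_{i,x_i},\mu_{i,y_i})^2 .$$
The reverse triangle inequality, applied to each word, shows that this also bounds $H(\nu_x,\nu_y)^2$. Finally, each level changes a coordinate marginal by at most $\sqrt{5\theta}+\theta$. ∎

## B Lower Bounds

*Proof of Proposition 1(a).* Let $s=\min(d,q\Lambda)$. Draw $x$ uniformly from $\{0,\dots,(q-1)/q\}^d$, and obtain $y$ by adding $1/q$ to the first $s$ coordinates. For any fixed offsets, each coordinate has at least $\lfloor1/\Lambda\rfloor\ge1/(2\Lambda)$ dividers. So $x$ and $y$ lie in different boxes with probability at least
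$$1-\Big(1-\frac1{2q\Lambda}\Big)^s\ge\frac s{4q\Lambda}.$$
Some fixed pair $x,y$ is therefore separated with at least this probability over the offsets. Let $f$ indicate that the box does not contain $y$. Its smoothed values at $x$ and $y$ differ by at least $s/(4q\Lambda)$, while $\|x-y\|_2=\sqrt s/q$. ∎

*Proof of Proposition 1(b).* The map $b(x)=\sum_c\nu_x(c)\,c$ is Lipschitz, and $\|b(x)-x\|_\infty\le\Lambda/2$. Integrating along each coordinate gives $\int_{[0,1]^d}\operatorname{div}b\ge d(1-\Lambda)$.

At almost every $x$, all the weights $\nu_x(c)$ are differentiable. Their gradients sum to zero, and vanish for words of weight zero. For any signs $\sigma_c$, the function $\sum_c\sigma_c\nu_x(c)$ is $2\lambda$-Lipschitz. Averaging its squared gradient norm over random signs gives $\sum_c\|\nabla\nu_x(c)\|_2^2\le4\lambda^2$. By Cauchy–Schwarz,
$$\operatorname{div}b=\sum_c\langle\nabla\nu_x(c),\,c-x\rangle\le\frac{\Lambda\sqrt d}2\cdot\sqrt B\cdot2\lambda .$$
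Comparing the two bounds proves the claim. ∎

## C Efficient Rounding and Replicability

An algorithm is *$\beta$-replicable* if two runs, on independent samples but with the same internal randomness, return the same answer with probability at least $1-\beta$. Hopkins et al. (2024) show that replicable estimation of a mean to $\ell_2$ error $\alpha$, under bounded covariance, has sample complexity $\Theta(d^2/(\alpha^2\beta^2))$. Their optimal algorithm takes exponential time, and their polynomial-time algorithm uses a number of samples nearly cubic in $d$.

**Corollary 3.**

*(a) There is an algorithm $R$ with shared randomness and expected running time $\mathrm{poly}(d,k,1/\gamma)$ with the following property. Given a product distribution $P$, it outputs a word in the support of $P$, whose law is within total variation $\gamma$ of $P$. For any two product distributions,*
$$\Pr[R(P)\ne R(Q)]\le3\,\mathrm{TV}(P,Q)+\gamma .$$

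*(b) For distributions on $\mathbb R^d$ with covariance at most $I$, there is a $\beta$-replicable mean estimator that uses $\lceil72\pi^2d^2/(\alpha^2\beta^2)\rceil$ samples and expected polynomial time. Its $\ell_2$ error is at most $\alpha$ with probability at least $1-\beta$.*

*Proof.* (a) Lemma 3 uses only that its two distributions are products. Run unweighted trials with $\varepsilon=1/4$, and return the first word produced. Each trial succeeds with probability at least $\kappa(1-4\kappa)$, and by item 2 the output law is within $4\kappa$ of $P$.

The runs on $P$ and $Q$ can disagree only if they differ in the first trial in which either succeeds. By item 3, applied in both directions, this has probability at most
$$\frac{2\kappa\big(\tfrac54\mathrm{TV}(P,Q)+4\kappa\big)}{\kappa(1-4\kappa)}\le3\,\mathrm{TV}(P,Q)+\gamma,$$
since $\kappa\le\gamma/20\le1/40$.

(b) Let $x$ be the empirical mean of the $m$ samples. Apply (a), with $\gamma=\beta/2$, to soft bins of width $\Lambda=\alpha/\sqrt d$ at $x$, and return the resulting grid point $z$. To keep the alphabet finite, encode each $z_i$ by its grid index modulo 4. Together with $x_i$, this determines $z_i$.

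If runs at $x$ and $y$ produce the same code but different points, then $\|x-y\|_\infty>\Lambda$, and the following bound exceeds 1. Otherwise it follows from (5). So in all cases the runs disagree with probability at most $3\pi\|x-y\|_2/\Lambda+\beta/2$.

Two independent empirical means satisfy $\mathbb E\|x-y\|_2\le\sqrt{2d/m}$, so the overall probability of disagreement is at most $\beta$. Finally, $\|z-x\|_2\le\alpha/2$. By Markov's inequality, $x$ is farther than $\alpha/2$ from the true mean with probability at most $4d/(m\alpha^2)\le\beta$. ∎
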